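\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\base}{\mathsf{L}}
\newcommand{\tl}{\mathsf{TL}}
\newcommand{\bl}{\mathsf{BL}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Strong Completeness of Temporal STIT Logics on Kripke Frames and Full Trees without the Irreflexivity Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strong Completeness of Temporal STIT Logics}
\institute{}
\maketitle

\begin{abstract}
Van Berkel and Lyon proved that the atemporal STIT logic $\ldm$ is strongly complete relative to irreflexive, temporal Kripke STIT frames. We extend this theorem to the language with future and past tense, and to the original branching-time (BT+AC) semantics, in which every maximal chain is a history. Adding linear tense logic and three axiom schemata to $\ldm$ gives a strongly complete system for the Kripke frames. A fourth schema gives a strongly complete system for BT+AC frames, whose consequence relation is therefore compact. The only rules are modus ponens and necessitation. The same schemata work for any selection of coalition operators, given a complete axiomatization of the atemporal fragment. Throughout, there are finitely many agents and countably many variables, and time has no end.

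\keywords{STIT logic \and Branching time \and Strong completeness \and Finite axiomatization \and Irreflexivity rule}
\end{abstract}

\section{Introduction}

STIT logic describes what agents bring about by choosing among possible futures. Its original semantics uses trees of moments equipped with choice partitions, called BT+AC frames \cite{BelPerXu01}. Historical necessity there quantifies over all maximal chains through a moment, so the semantics is second-order. Lorini \cite{Lor13} introduced a first-order alternative, the temporal Kripke STIT frames, or $\tstit$ frames. These correspond to trees in which only a selected bundle of histories is quantified over \cite{CiuLor18}.

Van Berkel and Lyon \cite{BerLyo19,BerLyo19app} showed that every consistent set of the basic logic $\ldm$ is satisfiable on a $\tstit$ frame. The language of $\ldm$, however, has no tense operators. For the language with the operators $\g$ and $\h$, Lorini's system \cite{Lor13} and its deontic extension \cite{BerLyo19b} are complete relative to Kripke frames. Both employ a version of Gabbay's irreflexivity rule, and both use the grand coalition operator to express that there is no choice between undivided histories. Neither is complete for BT+AC frames. For discrete time, with `next' and `until', there is a decision procedure for full trees \cite{BouLor18} and a weakly complete system for bundled ones \cite{RonDin25}.

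In this paper we extend the theorem of van Berkel and Lyon to the temporal language, under both semantics. From any complete atemporal STIT system $\base$, such as $\ldm$, we obtain systems $\tl$ and $\bl$ by adding finitely many schemata. For finitely many agents, countably many variables and endless time, we prove that
\begin{itemize}
\item a set is $\tl$-consistent iff it is satisfiable on a $\tstit$ frame (theorem~\ref{thm:kripke});
\item a set is $\bl$-consistent iff it is satisfiable on a BT+AC frame (theorem~\ref{thm:tree}).
\end{itemize}
Neither system needs the irreflexivity rule or the grand coalition. To our knowledge, no strongly complete system for STIT with $\g$ and $\h$ over BT+AC frames has been published. Note that for these frames strong completeness cannot be inferred from weak completeness by first-order compactness.

The closest methods come from Ockhamist tense logic, which has no agents. Zanardo \cite{Zan85} axiomatized its bundled version finitely and without the irreflexivity rule, and our schemata (O1) and (O2) are modelled on his two additional axioms. For full trees, Reynolds \cite{Rey03} presented a system with the irreflexivity rule and an infinite family of limit closure schemata, and sketched a proof of weak completeness. Our (LC) is a single schema of this kind. Step-by-step constructions of trees labelled with maximally consistent sets, and the idea of prolonging unwanted branches, go back to Burgess \cite{Bur80}. The main new steps here are lemmas~\ref{lem:split}, \ref{lem:exit} and~\ref{lem:completion}.

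In section~\ref{sec:logics} we define the logics and prove soundness. Section~\ref{sec:kripke} gives the completeness proof for $\tl$. In section~\ref{sec:tree} we continue its construction into the transfinite and obtain completeness for $\bl$.

\section{The Logics $\tl$ and $\bl$}\label{sec:logics}

\subsection{Axioms and Semantics}

\begin{definition}[The Language]
Let $Ag=\{1,\dots,n\}$, let $Var$ be a countably infinite set of variables, and fix a set $\Co$ of subsets of $Ag$ with $\emptyset\in\Co$. Formulae are given by
\[\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid[C]\phi\mid\g\phi\mid\h\phi\qquad(p\in Var,\ C\in\Co).\]
We write $\Box$ for $[\emptyset]$ and $[i]$ for $[\{i\}]$. The duals of $\Box,\g,\h$ are $\Diamond,\f,\p$. We put $\f^+\phi=\phi\vee\f\phi$ and $\g^+\phi=\phi\wedge\g\phi$. A formula is \emph{atemporal} iff it contains neither $\g$ nor $\h$. A \emph{profile formula} has the form $\bigwedge_{C\in\Co}[C]\phi_C$, with arbitrary $\phi_C$. The letters $a,b,c$ always denote profile formulae.
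\end{definition}

Up to equivalence, profile formulae include every $[C]\phi$ and are closed under conjunction.

\begin{definition}[$\tstit$ Frames and Models \cite{Lor13,BerLyo19}]
A \emph{$\tstit$ frame} is a non-empty set $W$ with equivalence relations $\R_\Box$, $\R_i$ $(i\in Ag)$ and $\R_{Ag}$, and a serial, transitive relation $\R_\g$ with converse $\R_\h$, such that:
\begin{description}
\item[(C1)] $\R_i\subseteq\R_\Box$;
\item[(C2)] if $u_1,\dots,u_n$ are $\R_\Box$-related, then $\bigcap_i\R_i(u_i)\neq\emptyset$;
\item[(C3)] $\R_{Ag}=\bigcap_i\R_i$;
\item[(C4)] any two distinct members of $\R_\g(w)$ are $\R_\g$-comparable;
\item[(C5)] any two distinct members of $\R_\h(w)$ are $\R_\g$-comparable;
\item[(C6)] if $\R_\g wu$ and $\R_\Box uv$, then $\R_{Ag}wz$ and $\R_\g zv$ for some $z$;
\item[(C7)] $\R_\Box\cap\R_\g=\emptyset$.
\end{description}
A \emph{model} adds a valuation $V:Var\to\mathcal{P}(W)$. The operators $\g$, $\h$ and $[C]$ are the boxes of $\R_\g$, $\R_\h$ and $\R_C=\R_\Box\cap\bigcap_{i\in C}\R_i$.
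\end{definition}

A \emph{choice frame} is a non-empty set $U$ with equivalence relations $\R_i$ that satisfy (C2) for $\R_\Box=U\times U$. Atemporal formulae are interpreted on choice frames as above.

\begin{definition}[BT+AC Frames and Models \cite{BelPerXu01}]
A \emph{tree} is a non-empty strict partial order $(T,<)$ of \emph{moments}, without maximal elements, in which the predecessors of each moment form a chain and any two moments have a common lower bound. A \emph{history} is a maximal chain. A \emph{BT+AC frame} is a tree with, for each moment $m$, a choice frame on the set of all histories through $m$, such that histories sharing a moment later than $m$ are related by every $\R_i$.

We regard it as the $\tstit$ frame of all pairs $(m,h)$ with $m\in h$. Here $\R_\Box$ relates pairs with the same moment, $\R_i$ is given by the choice frames, and $\R_\g$ moves forward along $h$. \emph{BT+AC models} are the models on these frames.
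\end{definition}

A \emph{base} is a set $\base$ of atemporal schemata which, with modus ponens and necessitation, derives exactly the atemporal formulae valid on choice frames. If $\Co$ consists of $\emptyset$ and the singletons, then $\ldm$ is a finite base \cite{BelPerXu01,BerLyo19app}. It consists of propositional logic, S5 for $\Box$ and each $[i]$, $\Box\phi\to[i]\phi$, and $\bigwedge_i\Diamond[i]\phi_i\to\Diamond\bigwedge_i[i]\phi_i$. If $n\geq2$ and $Ag$ is added to $\Co$, a finite base is obtained by adding Lorini's axioms, namely S5 for $[Ag]$ and $\bigwedge_i[i]\phi_i\to[Ag]\bigwedge_i\phi_i$.\footnote{The argument is standard (cf.\ \cite{Lor13,RonDin25}). An $\R_\Box$-class $U$ of the canonical model satisfies (C2) and $\R_{Ag}\subseteq\bigcap_i\R_i$. For each class $E$ of $\bigcap_i\R_i$, let $s_E$ map $\mathbb{R}$ onto the $\R_{Ag}$-classes in $E$. Take all $(w,r)\in U\times\mathbb{R}^n$ with $w\in s_E(r_1+\dots+r_n)$ for some $E$, and let agent $i$ relate $(w,r)$ to $(w',r')$ iff $\R_iww'$ and $r_i=r_i'$. This is a choice frame, and for $n\geq 2$ the projection is a bounded morphism onto $U$.}

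\begin{definition}[The Logics $\tl$ and $\bl$]
Let $\base$ be a base. The logic $\tl$ has modus ponens and necessitation for $[C]$, $\g$ and $\h$ as its rules. Its axioms are all instances, in the full language, of $\base$, of the K-schemata for $\g$ and $\h$, of
\begin{gather*}
\phi\to\g\p\phi\qquad\phi\to\h\f\phi\qquad\g\phi\to\f\phi\qquad\f\f\phi\to\f\phi\\
\f\p\phi\vee\p\f\phi\to\p\phi\vee\phi\vee\f\phi,
\end{gather*}
and of the following three schemata:
\begin{description}
\item[(NC)] $a\to\g\Box\p a$
\item[(O1)] $\h(a\to\f^+\phi)\wedge\p(b\wedge\neg\f^+\phi)\to\Box\big(\p(a\wedge\g\psi)\to\p(b\wedge\psi)\big)$
\item[(O2)] $\h\big(a\to\f(b\wedge\f(c\wedge\phi))\big)\wedge\neg\f^+\phi\to\Box\big(\p(a\wedge\g\psi)\to\p(c\wedge\p(b\wedge\psi))\big)$
\end{description}
The logic $\bl$ extends $\tl$ with
\begin{description}
\item[(LC)] $\Box\g^+\big(\Diamond\phi\to\Diamond\f(a\wedge\f\Diamond\phi)\wedge\Diamond\f(b\wedge\f\Diamond\phi)\big)\to\Diamond\g^+(\Diamond\phi\to\f a\wedge\f b)$
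\end{description}
A set is \emph{consistent} iff no finite conjunction of its members is refutable.
\end{definition}

Since $\Co$ is finite, each of the four is an ordinary schema in finitely many letters. Thus $\tl$ and $\bl$ are finite systems whenever $\base$ is finite.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
The theorems of $\tl$ are valid on $\tstit$ frames, and those of $\bl$ are valid on BT+AC frames.
\end{theorem}

\begin{proof}
Only the four named schemata need attention. Write $<$ for $\R_\g$ and let $\R_\Box ww'$. By (C6), each $t<w$ has a copy $t'<w'$ with $\R_{Ag}tt'$, and so $t$ and $t'$ satisfy the same profile formulae. This gives (NC). By (C5) and (C7), $t'$ is the only predecessor of $w'$ in $\R_\Box(t)$. Hence copying is a bijection between the two pasts, and by (C6) it preserves the order.

Let $t'<w'$ satisfy $a\wedge\g\psi$, so that $t$ satisfies $a$. If the antecedent of (O1) holds at $w$, then $b\wedge\neg\f^+\phi$ holds at some $s<w$, and $t<s$ because $t$ satisfies $\f^+\phi$. So $s'$ satisfies $b\wedge\psi$. If the antecedent of (O2) holds at $w$, there are $t<s<r$ with $b$ at $s$ and $c\wedge\phi$ at $r$, and $r<w$ because $w$ refutes $\f^+\phi$. So $s'$ and $r'$ witness $\p(c\wedge\p(b\wedge\psi))$ at $w'$.

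Suppose that the antecedent of (LC) holds at a moment $m_0$ of a BT+AC model. Let $A$ be the set of moments $m\geq m_0$ where $\Diamond\phi$ holds. Put $m\sqsubset m'$ iff $m<m'$ and, on every history through $m'$, each of $a$ and $b$ holds somewhere strictly between $m$ and $m'$. Two applications of the antecedent and (C6) give, for each $m\in A$, some $m'\in A$ with $m\sqsubset m'$. Hence a maximal $\sqsubset$-chain $E\subseteq A$ has no $\leq$-upper bound in $A$. Let $h\supseteq E\cup\{m_0\}$ be a history. Each $m\in A\cap h$ lies below two members of $E$, so $\f a\wedge\f b$ holds at $(m,h)$.\qed
\end{proof}

The irreflexivity rule cannot simply be deleted from Lorini's system, and the two semantics give different logics. The second fact is well known for trees without agents (see \cite{Rey03}).

\begin{proposition}
(i) Without its irreflexivity rule, the system of \cite{Lor13} does not derive (O1). (ii) The schema (LC) is not valid on $\tstit$ frames.
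\end{proposition}

\begin{proof}
(i) Let $W=\{0,\dots,4\}$, and let $\R_\g$ be $<$ together with $(0,0)$, $(1,0)$, $(1,1)$ and $(4,4)$. Let all the equivalence relations have the classes $\{0,2\}$ and $\{1,3,4\}$. Every frame condition except (C7) holds; for (C6), note that $0$ and $1$ precede every world. So the frame validates the system without the rule. With $V(p)=\{0,2\}$, $a=\Box p$, $b=\Box\neg p$, $\phi=p$ and $\psi=\neg\f^+p$, the antecedent of (O1) holds at $4$, while $\p(a\wedge\g\psi)\to\p(b\wedge\psi)$ fails at $3$.

(ii) Take the tree of finite binary strings, with $\R_i=\R_\Box$, and keep only the histories that are eventually $0$. Let $p$ hold at the strings ending in $1$. Then (LC) fails for $\phi=\top$ and $a=b=\Box p$.\qed
\end{proof}

\section{Completeness of $\tl$}\label{sec:kripke}

We first show that the pasts of $\Box$-related maximally consistent sets can be matched point by point. We then build linear orders that carry all these pasts at once, and assemble them into a tree. Completeness follows from a truth-lemma for this tree. All definitions and lemmas of this section apply to both $\tl$ and $\bl$.

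\subsection{Maximally Consistent Sets and Profiles}

Let $X$ be the set of maximally consistent sets (MCSs), and let $\prec$ and $\sim$ be the canonical relations of $\g$ and $\Box$. We write $\Delta\preceq\Gamma$ iff $\Delta\prec\Gamma$ or $\Delta=\Gamma$. By standard arguments \cite{BlaRijVen01}, $\prec$ is serial and transitive, and does not branch in either direction. Hence $X$ is partitioned into \emph{lines}, each totally preordered by $\preceq$. A \emph{cluster} is a class of the relation $\Delta\preceq\Gamma\preceq\Delta$, and it is \emph{reflexive} iff $\prec$ holds between all its members. Members of a cluster have the same predecessors and successors, and so the same formulae $\p\phi$ and $\f\phi$. `Latest' and `earliest' refer to $\preceq$.

The sets $\{\Gamma\mid\phi\in\Gamma\}$ generate a compact Hausdorff topology on $X$, in which canonical relations are closed. Sets defined from closed relations by conjunction and existential quantification are therefore closed, and so are lines.

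\begin{definition}[Profiles]
The \emph{profile} $\pi(\Gamma)$ is the set of MCSs that contain the same profile formulae as $\Gamma$; we call these the profile formulae \emph{of} $\pi(\Gamma)$. The letters $x,y,z$ denote profiles. We write $x\lhd y$ iff some member of $x$ precedes some member of $y$.
\end{definition}

Profiles are closed, and the members of a profile are $\sim$-related. Since each $[C]$ is an S5 operator, an MCS containing all profile formulae of $x$ belongs to $x$.

\begin{lemma}\label{lem:basic}
(i) If $\Gamma\not\preceq\Delta$, there is a $\phi\in\Delta$ with $\f^+\phi\notin\Gamma$. (ii) A non-empty closed subset of a line has a latest and an earliest member. (iii) If $\Delta\prec\Gamma\sim\Gamma'$, then $\Gamma'$ has a predecessor in $\pi(\Delta)$.
\end{lemma}

\begin{proof}
(i) Conjoin a $\phi_1\in\Delta\setminus\Gamma$ and a $\phi_2\in\Delta$ with $\f\phi_2\notin\Gamma$. (ii) If $Y$ is the set, the closed sets $\{\Theta\in Y\mid\Lambda\preceq\Theta\}$, for $\Lambda\in Y$, are non-empty and nested, so they have a common member. The other case is symmetric. (iii) By (NC), $\p a\in\Gamma'$ for all $a\in\Delta$. Apply compactness.\qed
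\end{proof}

By (iii), $\sim$-related MCSs contain the same formulae $\p a$, and formulae $\Diamond\f\phi$ pass from an MCS to its predecessors. Moreover, $x\lhd y$ iff every member of $y$ has a predecessor in $x$, iff the members of $y$ contain $\p a$ for every profile formula $a$ of $x$. In particular, $\lhd$ is transitive.

\subsection{Comparing and Splitting Intervals}

\begin{definition}[Intervals]
An \emph{interval} is a pair $(\Delta,\Gamma)$ with $\Delta\prec\Gamma$. It is \emph{tight} iff $\Gamma\not\prec\Delta$. Let $I(\Delta,\Gamma)$ be the set of all finite strings $\pi(\Theta_1)\cdots\pi(\Theta_k)$ with $\Delta\prec\Theta_1\prec\dots\prec\Theta_k\prec\Gamma$, including the empty string $\eps$. For a non-empty set $J$ of strings, put
\[D(x,J,\Gamma)=\{\Lambda\in x\mid\Lambda\prec\Gamma\text{ and }J\subseteq I(\Lambda,\Gamma)\}.\]
The interval $(\Delta,\Gamma)$ is \emph{$J$-minimal} iff $\Delta$ is a latest member of $D(\pi(\Delta),J,\Gamma)$.
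\end{definition}

The set $I(\Delta,\Gamma)$ depends only on the clusters of $\Delta$ and $\Gamma$. The set $D(x,J,\Gamma)$ is closed, so it has a latest member if it is non-empty. We write concatenation of sets of strings as juxtaposition, and $y^?$ for $\{\eps,y\}$.

\begin{lemma}\label{lem:strings}
Let $J$ and $Q$ be non-empty sets of strings.
\begin{enumerate}
\item[(i)] If $\Delta\prec\Theta\prec\Gamma$, then $I(\Delta,\Gamma)=I(\Delta,\Theta)\,\pi(\Theta)^?\,I(\Theta,\Gamma)$.
\item[(ii)] A closed set that meets $D(x,\{u\},\Gamma)$ for each $u\in J$ meets $D(x,J,\Gamma)$.
\item[(iii)] If $\Delta\prec\Gamma\sim\Gamma'$, then $D(\pi(\Delta),I(\Delta,\Gamma),\Gamma')\neq\emptyset$.
\item[(iv)] If $QyJ\subseteq I(\Delta,\Gamma)$, then $D(y,J,\Gamma)\neq\emptyset$, and each of its latest members $\Theta$ satisfies $\Delta\prec\Theta$ and $Q\subseteq I(\Delta,\Theta)$.
\end{enumerate}
\end{lemma}

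\begin{proof}
(i) Cut a chain after those of its members that precede $\Theta$. The next member, if any, equals or succeeds $\Theta$. The other inclusion is clear. (ii) The sets $D(x,\{u\},\Gamma)$ are downward closed in the intersection of $x$ with the line of $\Gamma$. So they are nested, and compactness applies. (iii) Copy each finite chain from right to left with lemma~\ref{lem:basic}(iii), and use (ii). (iv) For each $q\in Q$, apply (ii) to $\{\Theta\mid\Delta\prec\Theta,\ q\in I(\Delta,\Theta)\}$, a closed set which is also upward closed.\qed
\end{proof}

The next lemma is the only place where (O1) and (O2) are used.

\begin{lemma}[Comparison Lemma]\label{lem:compare}
Let $(\Delta,\Gamma)$ be tight and $J$-minimal. If $\Gamma'\sim\Gamma$ and $\Delta'\in D(\pi(\Delta),J,\Gamma')$, then $I(\Delta,\Gamma)\subseteq I(\Delta',\Gamma')$.
\end{lemma}

\begin{proof}
Put $x=\pi(\Delta)$. We treat three cases of increasing generality.

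\smallskip\noindent\textbf{(1) $J=\{\eps\}$.} Here $\Delta$ is a latest predecessor of $\Gamma$ in $x$. We may assume the same of $\Delta'$ and $\Gamma'$, as this only shrinks $I(\Delta',\Gamma')$. If a formula $\theta$ belongs to every $\Lambda\preceq\Delta$, then by compactness $\h(a\to\theta)\in\Gamma$ for some profile formula $a$ of $x$. Let $\Delta\prec\Theta\prec\Gamma$ and $y=\pi(\Theta)$. We make two claims.

\emph{(a) If $\Theta\not\prec\Delta$, then $\Delta'\prec\Theta'\prec\Gamma'$ for some $\Theta'\in y$.} As $\Delta\prec\Theta$, we have $\Theta\neq\Delta$. Pick $\phi\in\Delta$ with $\f^+\phi\notin\Theta$, and a profile formula $a$ of $x$ with $\h(a\to\f^+\phi)\in\Gamma$. For all $b\in\Theta$ and $\g\psi\in\Delta'$, (O1) yields $\p(b\wedge\psi)\in\Gamma'$. Compactness gives $\Theta'$.

\emph{(b) If $\Theta\prec\Delta$, then $\Delta'\prec\Theta'\prec\Delta'$ for some $\Theta'\in y$.} By tightness, pick $\phi\in\Delta$ with $\f^+\phi\notin\Gamma$. For $b\in\Theta$ and $c\in\Delta$, the formula $\f(b\wedge\f(c\wedge\phi))$ belongs to every $\Lambda\preceq\Delta$. So $\Gamma$ contains the antecedent of (O2) for some profile formula $a$ of $x$, and $\p(c\wedge\p(b\wedge\psi))\in\Gamma'$ whenever $\g\psi\in\Delta'$. Compactness gives $\Delta'\prec\Theta'\prec\Lambda'\prec\Gamma'$ with $\Theta'\in y$ and $\Lambda'\in x$. Since $\Delta'$ is latest, $\Lambda'\preceq\Delta'$.

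We now show that $v\in I(\Delta,\Gamma)$ implies $v\in I(\Delta',\Gamma')$, by induction on the length of $v$, for all such pairs of intervals at once. The empty string is trivial. Let $v=v_0y$ be witnessed by a chain ending in $\Theta$. If $\Theta\prec\Delta$, then (b) applies to every member of the chain, and $v$ is witnessed inside the cluster of $\Delta'$. Otherwise take $\Theta'$ from (a). The interval $(\Delta,\Theta)$ is tight and $\{\eps\}$-minimal, and $\Theta\sim\Theta'$. By the induction hypothesis, $v_0\in I(\Delta',\Theta')$.

\smallskip\noindent\textbf{(2) $J=\{u\}$.} We use induction on the length of $u$, with (1) as the base case. Let $u=u_0y$, and let $\Theta$ be a latest predecessor of $\Gamma$ in $y$. Then $\Delta\in D(x,\{u_0\},\Theta)\subseteq D(x,\{u\},\Gamma)$, so $(\Delta,\Theta)$ is $\{u_0\}$-minimal. Choose $\Theta'\in y$ with $\Delta'\prec\Theta'\prec\Gamma'$ and $u_0\in I(\Delta',\Theta')$. If $(\Delta,\Theta)$ is tight, then $I(\Delta,\Theta)\subseteq I(\Delta',\Theta')$ by induction. If $(\Theta,\Gamma)$ is tight, then $I(\Theta,\Gamma)\subseteq I(\Theta',\Gamma')$ by (1). If both are tight, lemma~\ref{lem:strings}(i) finishes the case. Otherwise exactly one is tight, and its set of strings is already $I(\Delta,\Gamma)$.

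\smallskip\noindent\textbf{(3) $J$ is arbitrary.} Let $\Delta\prec\Theta_1\prec\dots\prec\Theta_k\prec\Theta_{k+1}=\Gamma$, and let $b_i\in\Theta_i$ for $i\leq k$. By compactness it suffices to find a $k$-element chain between $\Delta'$ and $\Gamma'$ whose $i$-th member contains $b_i$. Let $j\geq0$ be least with $\Theta_{j+1}\not\prec\Delta$. Pick $\phi\in\Delta$ with $\f^+\phi\notin\Theta_{j+1}$, and put
\[\chi=\f(b_1\wedge\f(b_2\wedge\dots\f(b_j\wedge\f^+\phi)\dots)),\]
with $\chi=\f^+\phi$ if $j=0$. Then $\chi$ belongs to every $\Lambda\preceq\Delta$, and so to every member of $D(x,J,\Gamma)$. By lemma~\ref{lem:strings}(ii), applied to $\{\Lambda\mid\chi\notin\Lambda\}$, there is a $u\in J$ such that $\chi$ belongs to every member of $D(x,\{u\},\Gamma)$. Let $\Lambda$ be a latest one.

Any member of the line that contains $\f^+\phi$ lies in a strictly earlier cluster than $\Theta_{j+1}$. Hence $(\Lambda,\Gamma)$ is tight. For the same reason, the witnesses for $b_1,\dots,b_j$ given by $\chi\in\Lambda$, followed by $\Theta_{j+1},\dots,\Theta_k$, form a chain between $\Lambda$ and $\Gamma$. By (2), its string belongs to $I(\Delta',\Gamma')$.\qed
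\end{proof}

\begin{lemma}\label{lem:nested}
If two clusters meet a common profile, then one of them meets every profile that the other meets.
\end{lemma}

\begin{proof}
Let $\Gamma\in K$ and $\Gamma'\in K'$ have the same profile, and let $\Delta'\in K'$ have a profile $x$ not met by $K$. Then $\Delta'\prec\Gamma'$, so $\Gamma$ has a latest predecessor $\Delta$ in $x$, and $(\Delta,\Gamma)$ is tight. Each profile $z\neq\pi(\Gamma)$ met by $K$ belongs to $I(\Delta,\Gamma)$, and so to $I(\Delta',\Gamma')$ by lemma~\ref{lem:compare}. Hence $K'$ meets $z$.\qed
\end{proof}

\begin{definition}[Aligned Families]
A finite family of intervals $(\Delta_i,\Gamma_i)$ is \emph{aligned} iff the $\Delta_i$ have the same profile, the $\Gamma_i$ are $\sim$-related, and there is an index $\ell$, the \emph{leader}, such that $(\Delta_i,\Gamma_i)$ is $I(\Delta_\ell,\Gamma_\ell)$-minimal for all $i\neq\ell$.
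\end{definition}

\begin{lemma}[Splitting Lemma]\label{lem:split}
Let the family $(\Delta_i,\Gamma_i)$ be aligned, let $(\Delta_k,\Gamma_k)$ be tight, and let $\Delta_k\prec\Theta_k\prec\Gamma_k$. Then there are $\Theta_i$, for $i\neq k$, such that both $(\Delta_i,\Theta_i)$ and $(\Theta_i,\Gamma_i)$ are aligned families of intervals.
\end{lemma}

\begin{proof}
Let $\ell$ be a leader, $J=I(\Delta_\ell,\Gamma_\ell)$, $x=\pi(\Delta_k)$ and $y=\pi(\Theta_k)$. Put $A=I(\Delta_k,\Theta_k)$ and $B=I(\Theta_k,\Gamma_k)$. We have $I(\Delta_k,\Gamma_k)=J$, trivially if $k=\ell$ and by lemma~\ref{lem:compare} otherwise. Thus $J=Ay^?B$.

For $i\neq k$, lemma~\ref{lem:strings}(iv) gives a latest $\Theta_i\in D(y,B,\Gamma_i)$, with $\Delta_i\prec\Theta_i$ and $A\subseteq I(\Delta_i,\Theta_i)$. The family $(\Theta_i,\Gamma_i)$ is aligned with leader $k$. Moreover, for every $i$,
\begin{equation}\label{eq:incl}
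\Delta_i\in D(x,A,\Theta_i)\subseteq D(x,J,\Gamma_i).
\end{equation}
So $(\Delta_i,\Theta_i)$ is $A$-minimal for all $i\neq\ell$. If $k=\ell$, or if $(\Delta_\ell,\Theta_\ell)$ is also $A$-minimal, then the family $(\Delta_i,\Theta_i)$ is aligned with leader $k$.

In the remaining case we show that $I(\Delta_\ell,\Theta_\ell)\subseteq A$. Equality then holds, and $\ell$ is a leader. Let $\Lambda$ be latest in $D(x,A,\Theta_\ell)$. Then $\Delta_\ell\prec\Lambda$; put $Q=I(\Delta_\ell,\Lambda)$. By (\ref{eq:incl}), $J\subseteq I(\Lambda,\Gamma_\ell)$, and so $QxJ\subseteq J=I(\Delta_k,\Gamma_k)$. As $k\neq\ell$, the MCS $\Delta_k$ is itself latest in $D(x,J,\Gamma_k)$. Lemma~\ref{lem:strings}(iv) therefore gives $\Delta_k\prec\Delta_k$ and $Q\subseteq I(\Delta_k,\Delta_k)$, whence $Qx^?A\subseteq A$. If $(\Lambda,\Theta_\ell)$ is tight, then $I(\Lambda,\Theta_\ell)\subseteq A$ by lemma~\ref{lem:compare}, and $I(\Delta_\ell,\Theta_\ell)\subseteq Qx^?A\subseteq A$. If it is not, then $I(\Delta_\ell,\Theta_\ell)=Q\subseteq A$.\qed
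\end{proof}

\subsection{Words and Runs}

\begin{definition}[Words and Runs]
A \emph{word} $\ww$ is a linear order with a profile $\ww(t)$ at each position $t$. A \emph{run} on $\ww$ is a map $f$ with $f(t)\in\ww(t)$ such that:
\begin{description}
\item[(R1)] if $s<t$, then $f(s)\prec f(t)$;
\item[(R2)] if $\p\phi\in f(t)$, then $\phi\in f(s)$ for some $s<t$;
\item[(R3)] if $\f\phi\in f(s)$, then $\phi\in f(t)$ for some $t>s$, or $\f\phi\in f(t)$ for all $t>s$.
\end{description}
The run is \emph{complete} iff the first alternative in (R3) always holds. It is \emph{full} iff each predecessor of a value $f(t)$ is $f(s)$ for some $s<t$.

An MCS $\Gamma$ is \emph{possible at} $t$ iff it is $\sim$-related to the members of $\ww(t)$. A \emph{run to $\Gamma$ at $t$} is a run on $\ww_{<t}\,\pi(\Gamma)$ with last value $\Gamma$. A word is \emph{good} iff such a run exists for every $t$ and every $\Gamma$ possible at $t$.
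\end{definition}

In a good word, $s<t$ implies $\ww(s)\lhd\ww(t)$. A word with a complete run has no last position.

\begin{lemma}[Existence Lemma]\label{lem:exist}
For every MCS $\Gamma$ there are a word $\ww$ and a complete, full run $f_0$ on $\ww$ that takes the value $\Gamma$, such that (i) each successor of a value $f_0(t)$ is $f_0(s)$ for some $s>t$, and (ii) whenever $\Theta$ is possible at $t$, there is a full run to $\Theta$ at $t$. We call $(\ww,f_0)$ a \emph{saturated pair} through $\Gamma$.
\end{lemma}

\begin{proof}
A \emph{network} is a finite linear order with a finite family of \emph{threads}, which are maps from non-empty initial segments into $X$ satisfying (R1). The main thread $f_0$ is defined everywhere, and every other thread has a fixed endpoint. We require that all values at one position are $\sim$-related. We also require, for consecutive positions $s<t$, that the intervals $(f(s),f(t))$ of the threads defined at $t$ are aligned. Start with one position and the value $\Gamma$. The following operations produce networks from networks.
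\begin{itemize}
\item \emph{Appending.} Add a last position, and extend only $f_0$, by any successor of its last value.
\item \emph{Prepending.} Let $t$ be first and $\Theta\prec f(t)$. Add a new first position. Give $f$ the value $\Theta$, and every other thread $f'$ a latest member of $D(\pi(\Theta),I(\Theta,f(t)),f'(t))$. This exists by lemma~\ref{lem:strings}(iii).
\item \emph{Inserting.} Let $s<t$ be consecutive, let $(f(s),f(t))$ be tight, and let $f(s)\prec\Theta\prec f(t)$. Add a position in between, and extend the threads defined at $t$ by lemma~\ref{lem:split}.
\item \emph{Branching.} Given $\Theta\sim f_0(t)$, add a thread with endpoint $t$ and value $\Theta$ there. Choose its other values from right to left by lemma~\ref{lem:strings}(iii), making each interval minimal for the set of strings of the leader.
\end{itemize}
Branching supplies a witness for any $\Diamond\phi\in f_0(t)$. Suppose that $\p\phi\in f(t)$. If $\p\phi$ belongs to the first value of $f$, prepending supplies a witness. Otherwise there are consecutive $s<s'\leq t$ with $\p\phi\in f(s')\setminus f(s)$. This interval is tight, and either $\phi\in f(s)$ or an MCS containing $\phi$ can be inserted. Symmetrically, we obtain a witness for $\f\phi\in f(t)$ if $\f\phi$ is not in the last value of $f$. If it is in the last value, we append a witness when $f=f_0$, and (R3) requires nothing when $f\neq f_0$.

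Treat all these requirements in $\omega$ steps. In the union, $f_0$ is a complete run on a word, and each other thread is a run to some MCS possible at its endpoint. Every $\Diamond\phi\in f_0(t)$ has a thread $f$ with endpoint $t$ and $\phi\in f(t)$.

View the union as a two-sorted first-order structure of positions and threads. It has the order, the constant $f_0$, the endpoint relation, and a relation `$\phi\in f(t)$' for each $\phi$. The properties just listed, and the fact that the values are MCSs, are expressed by sets of first-order sentences. So they hold in an $\omega$-saturated elementary extension, which exists for every structure \cite{ChaKei90}. There, if $\Delta\prec f(t)$, the conditions $s<t$ and $\phi\in f(s)$, for $\phi\in\Delta$, are finitely satisfiable by (R2), and hence realized. So all threads are full. In the same way, (i) follows from the completeness of $f_0$, and (ii) from the witnesses for $\Diamond$.\qed
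\end{proof}

\begin{lemma}[Splicing Lemma]\label{lem:splice}
Let $f$ be a run on $\uu\vv$ and $g$ a run on $\ww$, with $\uu$ and $\ww$ non-empty. Suppose that one of the following holds:
\begin{enumerate}
\item[(A)] $\uu$ and $\ww$ have last positions, at which $f$ and $g$ take the same value;
\item[(B)] neither has a last position, each value of $g$ is $\preceq$ some value of $f|\uu$ and conversely, and each formula occurring cofinally in $f|\uu$ occurs cofinally in $g$.
\end{enumerate}
Then $g$ followed by $f|\vv$ is a run on $\ww\vv$, and it is complete if $f$ is.
\end{lemma}

\begin{proof}
In both cases the values of $g$ and $f|\uu$ are mutually cofinal, which gives (R1). If $\phi$ occurs in $f|\uu$, then $\phi$ or $\p\phi$ occurs in $g$, and so $\phi$ does. This gives (R2). Suppose that $\f\phi\in g(s)$ has no later witness in the spliced map. Then $\f\phi$ belongs to all values of $g$, and so to all values of $f|\uu$. In both cases there is a position $r$ of $\uu$ after which $\phi$ does not occur in $f|\uu$. Hence $\f\phi\in f(r)$ has no witness in $f$. So $f$ is not complete, and $\f\phi$ belongs to all values of $f|\vv$.\qed
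\end{proof}

\subsection{The Canonical Temporal Kripke STIT Model}

\begin{lemma}\label{lem:choice}
For every MCS $\Gamma$ there are a choice frame $U$ and a map $\tau:U\to X$ that takes the value $\Gamma$, such that for all $e\in U$, $C\in\Co$ and $\phi$,
\begin{equation}\label{eq:choice}
[C]\phi\in\tau(e)\quad\text{iff}\quad\phi\in\tau(e')\text{ for all }e'\in\R_C(e).
\end{equation}
\end{lemma}

\begin{proof}
Treat formulae beginning with $\g$ or $\h$ as variables. Then $\Gamma$ is an $\base$-consistent atemporal set, so its finite subsets are satisfiable on choice frames. As these frames form an elementary class, $\Gamma$ is satisfiable on one. Let $\tau(e)$ be the set of formulae true at $e$. Since $\Box\psi\in\Gamma$ for every theorem $\psi$, each $\tau(e)$ contains all theorems, and so is an MCS.\qed
\end{proof}

Two moments above $m$ lie in the same \emph{direction} at $m$ iff they have a common lower bound strictly above $m$. A history through $m$ takes exactly one direction at $m$.

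\begin{definition}[Labelled Trees]
A \emph{labelled tree} is a tree with a profile for each direction at each moment, and a set of \emph{marked} histories. A history is read as a word by giving each of its moments the profile of the direction taken there. We require that every history is good, and that each marked history $h$ comes with a complete run $f_h$.

A moment $m$ is \emph{expanded} iff it comes with a choice frame $U_m$, a map $\tau_m$ satisfying (\ref{eq:choice}), and an assignment of an element $e\in U_m$ to each direction at $m$, such that the direction has profile $\pi(\tau_m(e))$. Writing $e_m(h)$ for the element assigned to the direction of $h$, we further require that each $e\in U_m$ has a marked history $h$ with $e_m(h)=e$ and $f_h(m)=\tau_m(e)$.
\end{definition}

Suppose that $m$ has just one direction. We \emph{expand} it as follows. Apply lemma~\ref{lem:choice} to a member $\Gamma$ of the profile of this direction, obtaining $U_m$ and $\tau_m$, and assign to the direction a preimage of $\Gamma$. For every $e\in U_m$, take a saturated pair $(\ww,f_0)$ and a position $s$ with $f_0(s)=\tau_m(e)$. Attach a fresh copy of $\ww_{>s}$ above $m$, as a new direction with profile $\ww(s)$, and assign $e$ to it.

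The resulting new history is good. For positions up to $m$, this is inherited from an old history through $m$. For $t>s$, let $f$ be a run in $\ww$ to an MCS possible at $t$. Then $f(s)$ is possible at $m$, so there is a run to $f(s)$ at $m$, and lemma~\ref{lem:splice}(A) joins it to the part of $f$ after $s$. The same argument turns $f_0$ into a complete run with value $\tau_m(e)$ at $m$. We mark the new history with this run.

\begin{definition}[The Trees $T_k$]\label{def:stages}
Fix an MCS $\Gamma_0$. Let $T_0$ be a single marked history, given by a saturated pair through $\Gamma_0$. Obtain $T_{k+1}$ by expanding all unexpanded moments of $T_k$. Put $T_{<\omega}=\bigcup_kT_k$.
\end{definition}

New moments have just one direction, so the definition is correct. Each stage is downward closed in the later ones. Every history of $T_k$ is marked and remains a history. The histories of the union are good, because goodness at a position depends only on the part of the history up to any one later moment, and this part lies within one stage. So $T_{<\omega}$ is a labelled tree with all moments expanded.

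\begin{definition}[Canonical Model]
Let $T$ be a labelled tree with all moments expanded. The model $M^T$ is defined as follows:
\begin{itemize}
\item $W$ is the set of pairs $(m,h)$ with $h$ marked and $m\in h$;
\item $\R_\Box(m,h)(m',h')$ iff $m=m'$;
\item $\R_i(m,h)(m',h')$ iff $m=m'$ and $e_m(h)$, $e_m(h')$ are $\R_i$-related in $U_m$;
\item $\R_{Ag}=\bigcap_i\R_i$;
\item $\R_\g(m,h)(m',h')$ iff $h=h'$ and $m<m'$, and $\R_\h$ is its converse;
\item $V(p)=\{(m,h)\mid p\in f_h(m)\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:model}
$M^T$ is a $\tstit$ model. If all histories of $T$ are marked, it is a BT+AC model.
\end{lemma}

\begin{proof}
Condition \textbf{(C2)} holds because it holds in $U_m$ and $e_m$ maps the marked histories through $m$ onto $U_m$. For \textbf{(C6)}, histories that share a moment above $m$ take the same direction at $m$, so $e_m$ gives them the same value. The other conditions, and the second claim, follow from the definitions.\qed
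\end{proof}

\begin{lemma}[Truth-Lemma]\label{lem:truth}
$M^T,(m,h)\models\phi$ iff $\phi\in f_h(m)$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. The cases of $\g$ and $\h$ hold because $f_h$ is a complete run. For $[C]\psi$, put $e=e_m(h)$, and note that $f_h(m)$ and $\tau_m(e)$ have the same profile. Suppose that $[C]\psi\in f_h(m)$ and $e'=e_m(h')\in\R_C(e)$. By (\ref{eq:choice}), $[C]\psi\in\tau_m(e')$. Hence $[C]\psi$, and so $\psi$, belongs to $f_{h'}(m)$. If $[C]\psi\notin f_h(m)$, then $\psi\notin\tau_m(e')$ for some $e'\in\R_C(e)$, and there is a marked $h'$ with $e_m(h')=e'$ and $f_{h'}(m)=\tau_m(e')$.\qed
\end{proof}

\begin{theorem}[Strong Completeness of $\tl$]\label{thm:kripke}
Let $\base$ be a base. A set of formulae is $\tl$-consistent iff it is satisfiable in a $\tstit$ model.
\end{theorem}

\begin{proof}
Extend a consistent set to an MCS $\Gamma_0$, and apply lemmas~\ref{lem:model} and~\ref{lem:truth} to $T_{<\omega}$. The converse is theorem~\ref{thm:sound}.\qed
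\end{proof}

\section{Completeness of $\bl$}\label{sec:tree}

From now on, MCSs are taken relative to $\bl$. The tree $T_{<\omega}$ has unmarked histories, namely those contained in no $T_k$. We prolong each of them until it carries a complete run. The new moments must then be expanded, which creates further unmarked histories. We use (LC) to choose the prolongations so that no unmarked history is left after $\omega_1$ stages.

\begin{definition}[Blocks]
A \emph{block} is a set of profiles of the form $\{y\mid x\lhd y\lhd x\}$, where $x\lhd x$. An MCS \emph{touches} a block $B$ iff it is $\sim$-related to a member of a profile in $B$. A word \emph{ends in} $B$ iff all its profiles from some position on lie in $B$.
\end{definition}

\begin{lemma}[Exit Lemma]\label{lem:exit}
For every block $B$ there is a reflexive cluster $K$ that meets every profile in $B$, such that no member of a strictly later cluster touches $B$.
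\end{lemma}

\begin{proof}
Fix $x\in B$, and let $\mathcal{B}$ be the countable set of all profile formulae of profiles in $B$. Call an MCS $\Theta$ \emph{high} iff it has a predecessor in $x$, and \emph{low} iff some $\Theta'\sim\Theta$ has a successor in $x$. By compactness, $\Theta$ is low iff $\Diamond\f a\in\Theta$ for all profile formulae $a$ of $x$. Both properties are closed and $\sim$-invariant. Successors of high MCSs are high, and predecessors of low MCSs are low. An MCS that touches $B$ is both high and low.

Call a formula $\theta$ \emph{reachable} iff the members of $x$ contain $\Diamond\f\theta$. For reachable $\theta$ we have:
\begin{enumerate}
\item[(a)] every low MCS contains $\Diamond\f\theta$;
\item[(b)] $b\wedge\f\theta$ is reachable for every $b\in\mathcal{B}$.
\end{enumerate}
Here (a) holds because $\Diamond\f\theta$ passes to predecessors and to $\sim$-related MCSs. For (b), let $b$ be a profile formula of $y\in B$. Some MCS $\sim$-related to the members of $x$ contains $\f\theta$. It has a predecessor in $y$, which in turn has a predecessor in $x$.

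Suppose that the latest low member $\Theta$ of a line contains $\f b$ for all profile formulae $b$ of some $y\in B$. Then $\Theta$ has a successor in $y$, and this successor is low. So the cluster of $\Theta$ is reflexive and meets $y$. It therefore suffices to find a line whose latest low member contains $\f b$ for all $b\in\mathcal{B}$. We distinguish two cases.

\smallskip\noindent\textbf{(i)} \emph{For some reachable $\theta$, every high MCS containing $\rho=\Diamond\f\theta$ is low.} As $x\lhd x$, the formula $\rho$ is reachable. By (a) and (b), every high MCS contains $\rho\to\Diamond\f(b\wedge\f\rho)$, for all $b\in\mathcal{B}$. Let $y\in B$. For all profile formulae $a$ of $x$ and $b$ of $y$, the members of $x$ thus contain the antecedent of (LC) with $\phi=\f\theta$, and hence contain $\Diamond\g^+(\rho\to\f a\wedge\f b)$. By compactness, a single MCS $\sim$-related to them contains all these formulae $\g^+(\rho\to\f a\wedge\f b)$. This MCS is low. The latest low member of its line contains $\rho$ by (a), so its cluster $K_y$ is reflexive and meets both $x$ and $y$.

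Given $y_1,\dots,y_k\in B$, lemma~\ref{lem:nested} shows that one of the $K_{y_j}$ meets all of them. Let $\Delta\in x\cap K_{y_j}$. Any $\Lambda\succeq\Delta$ that contains $\rho$ is high, hence low, and hence in $K_{y_j}$. So $\Delta$ contains $\g^+(\rho\to\f b)$ for all profile formulae $b$ of $y_1,\dots,y_k$. By compactness, some $\Gamma\in x$ contains $\g^+(\rho\to\f b)$ for all $b\in\mathcal{B}$. By (a), the line of $\Gamma$ is as required.

\smallskip\noindent\textbf{(ii)} \emph{Otherwise.} By $\sim$-invariance, for each reachable $\theta$ some MCS that is high but not low contains $\f\theta$. Enumerate $\mathcal{B}$ as $b_0,b_1,\dots$. We define reachable formulae $\theta_j$, starting from $\theta_0=\top$. By (b), some $\Lambda$ that is high but not low contains $\f(b_j\wedge\f\theta_j)$. Choose a profile formula $a_j$ of $x$ with $\Diamond\f a_j\notin\Lambda$, and put
\[\theta_{j+1}=\neg\Diamond\f a_j\wedge\f(b_j\wedge\f\theta_j).\]
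As $\Lambda$ is high, some member of $x$ contains $\f\theta_{j+1}$; in particular, $\theta_{j+1}$ is reachable. Since $\f\theta_{j+1}$ implies $\f\theta_j$, compactness gives a $\Gamma\in x$ containing every $\f\theta_j$. Let $\Theta$ be a latest low member of its line. For each $j$ this line has a member containing $\theta_{j+1}$. That member is not low, so it succeeds $\Theta$. Hence $\f b_j\in\Theta$.\qed
\end{proof}

\begin{lemma}[Completion Lemma]\label{lem:completion}
Let $\ww$ be a good word with a strictly increasing cofinal $\omega$-sequence. There is a possibly empty word $\vv$ such that $\ww\vv$ is good and has a complete run. If $\ww$ ends in a block $B$, we can also ensure the following:
\begin{enumerate}
\item[(i)] if every profile in $B$ occurs cofinally in $\ww$, then no member of a profile occurring in $\vv$ touches $B$;
\item[(ii)] otherwise, every profile in $B$ occurs in $\vv$ before each position of $\vv$.
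\end{enumerate}
\end{lemma}

\begin{proof}
In each case we choose a saturated pair $(\ww',f_0)$ and a decomposition $\ww'=\uu\vv$. Let $f$ be either $f_0$ or a full run to an MCS possible at a position of $\vv$. It suffices to turn every such $f$ into a run with $\ww$ in place of $\uu$, preserving completeness in the first case and the last value in the second.

When $\ww$ ends in $B$, fix a position $t_0$ from which on its profiles lie in $B$. We use the following observation.
\begin{enumerate}
\item[($\star$)] Let $K$ be a reflexive cluster that meets every profile in $B$. As $\ww$ is good, there is a run to a member of $K\cap\ww(t_0)$ at $t_0$. Any continuation of it by members of $K$ is again a run.
\end{enumerate}
Indeed, the members of $K$ precede each other and contain the same formulae $\p\phi$ and $\f\phi$.

\smallskip\noindent\textbf{(i)} Fix $x\in B$. Let $K$ be given by lemma~\ref{lem:exit}, and take a saturated pair through a member of $K$. Let $\vv$ consist of the positions where $f_0$ lies in a strictly later cluster than $K$. Then $\vv$ has the property stated in (i). By lemma~\ref{lem:exist}(i), $\uu$ has no last position, and every profile in $B$ occurs cofinally in $\uu$.

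The run $f|\uu$ eventually stays in one cluster $K_f$. For $f=f_0$ this cluster is $K$. Otherwise, let $\Delta$ be a latest predecessor in $x$ of the last value of $f$. By fullness $\Delta=f(s)$ at an earlier position $s$, and $s$ lies in $\uu$ because $x$ does not occur in $\vv$. Every later position of $\uu$ is followed by another occurrence of $x$, where the value is $\preceq\Delta$. So we can take the cluster of $\Delta$.

It follows that $K_f$ is reflexive and meets exactly the profiles in $B$. These all occur cofinally in $\ww$, there are countably many formulae, and $\ww$ has a cofinal $\omega$-sequence. So by ($\star$) we can choose a run $g$ on $\ww$ that lies in $K_f$ from $t_0$ on, and in which every formula of $\bigcup K_f$ occurs cofinally. Apply lemma~\ref{lem:splice}(B).

\smallskip\noindent\textbf{(ii)} Fix $x\in B$ and take a saturated pair through a member of $x$. Let $\vv$ be the final segment of positions $t$ with $x\lhd\ww'(t)$. Since $f_0$ is full, $\vv$ has the property stated in (ii). Let $\Delta$ be an earliest member of $x$ on the line of $f$. For $y\in B$ there are $\Delta_1\prec\Theta\prec\Delta$ with $\Delta_1\in x$ and $\Theta\in y$, and $\Delta\preceq\Delta_1$. So the cluster of $\Delta$ is reflexive and meets every profile in $B$. By fullness, $\Delta=f(s)$ for a position $s$ of $\vv$ that is not last in $f$. All profiles of $\vv_{\leq s}$ lie in $B$. By ($\star$) there is a run on $\ww\vv_{\leq s}$ with last value $\Delta$. Lemma~\ref{lem:splice}(A) joins it to the part of $f$ after $s$.

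\smallskip\noindent\textbf{(iii)} Suppose that $\ww$ ends in no block. Then each $t$ has a $t'>t$ for which $\ww(t')\lhd\ww(t)$ fails. So some formula $\p a$ is absent from the members of $\ww(t)$ and present at all positions after $t'$. We can thus choose cofinal positions $t_0<t_1<\cdots$ and formulae $\xi_k=\p a_k$, with $\xi_k$ absent at $t_k$ and present from $t_{k+1}$ on.

Let the \emph{rank} of an MCS be the least $k$ such that it omits $\xi_k$, or $\infty$ if there is none. Rank depends only on the profile and does not decrease along $\prec$. Having rank $k$ is expressed by $\zeta_k=\neg\xi_k\wedge\bigwedge_{j<k}\xi_j$, and $\ww(t_k)$ has rank $k$. On a line, an MCS of smaller rank precedes one of greater rank.

By compactness, some MCS has a predecessor in every $\ww(t_k)$. Take a saturated pair through it, and let $\uu$ consist of the positions of finite rank. By fullness each $\ww(t_k)$ occurs in $\uu$, so $f$ takes a value $\Delta_k\in\ww(t_k)$. Let $g_k$ be a run in $\ww$ to $\Delta_{k+1}$ at $t_{k+1}$. Put $g(t)=g_k(t)$ for each position $t$ of rank $k$. All values of $g$ lie on the line of $f$, so $g$ satisfies (R1). Furthermore:
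\begin{enumerate}
\item[($\dagger$)] if a member of this line has finite rank $k$ and contains $\phi$, then $\phi\in g(t)$ for some $t$ of rank $k$.
\end{enumerate}
This holds because $\p(\phi\wedge\zeta_k)\in\Delta_{k+1}$ and $g_k$ satisfies (R2).

Let $s$ have rank $k$. A formula $\p\phi\in g(s)$ has a witness in $g_k$. Either this witness has rank $k$, and so belongs to $g$, or it has smaller rank and ($\dagger$) applies. This gives (R2). For (R3), let $\f\phi\in g(s)\setminus g(t)$ with $s<t$. If $\f\phi\notin\Delta_{k+1}$, then $g_k$ has a witness after $s$, and we argue in the same way. Otherwise $\phi$ belongs to some $\Lambda$ with $\Delta_{k+1}\prec\Lambda\preceq g(t)$. The rank of $\Lambda$ is finite and greater than $k$, and ($\dagger$) applies. So $g$ is a run.

Finally, the ranks in both $\ww$ and $\uu$ are finite and unbounded. Together with ($\dagger$), this gives hypothesis (B) of lemma~\ref{lem:splice}.\qed
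\end{proof}

\begin{definition}[The Trees $T_\alpha$]
We continue definition~\ref{def:stages} through the countable ordinals. As before, $T_{\alpha+1}$ results from expanding the unexpanded moments of $T_\alpha$. For a limit $\alpha$, put $T_{<\alpha}=\bigcup_{\beta<\alpha}T_\beta$. Obtain $T_\alpha$ by placing, on top of each unmarked history $\ww$ of $T_{<\alpha}$, a fresh copy of the word $\vv$ from lemma~\ref{lem:completion}, and marking $\ww\vv$ with a complete run. Put $T^*=\bigcup_{\alpha<\omega_1}T_\alpha$.
\end{definition}

The remarks after definition~\ref{def:stages} continue to hold, by induction on $\alpha$. In particular, each $T_\alpha$ is downward closed in $T^*$, and all its histories are marked and remain histories. An unmarked history of $T_{<\alpha}$ is therefore contained in no earlier stage. As $\alpha$ is countable, it has a cofinal $\omega$-sequence, so lemma~\ref{lem:completion} does apply. Prolonging a history creates no new direction at an old moment. Hence $T^*$ is a labelled tree with all moments expanded.

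\begin{lemma}\label{lem:marked}
Every history of $T^*$ is marked.
\end{lemma}

\begin{proof}
Suppose that $h$ is unmarked. Then $h$ is contained in no $T_\alpha$, and so every countable subset of $h$ is bounded in $h$. Choose $m_0\in h$ such that every profile formula occurring in the word $h$ occurs before $m_0$. For $m,m'\geq m_0$ in $h$, the members of $h(m')$ contain $\p a$ for every profile formula $a$ of $h(m)$; that is, $h(m)\lhd h(m')$. So from $m_0$ on, the profiles of $h$ lie in one block $B$.

Let $S$ be the set of limit ordinals $\alpha<\omega_1$ such that $h_\alpha=h\cap T_{<\alpha}$ contains $m_0$ and is contained in no $T_\beta$ with $\beta<\alpha$. The set $S$ is unbounded, since $h$ gains moments at unboundedly many stages. It is also closed under suprema of increasing $\omega$-sequences. Let $\alpha\in S$. No moment of $T_{<\alpha}$ lies above all of $h_\alpha$, because stages are downward closed. So $h_\alpha$ is an unmarked history of $T_{<\alpha}$, and it ends in $B$. Let $\vv_\alpha$ be the word placed on top of it.

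We claim that $h$ meets $\vv_\alpha$. As $h\neq h_\alpha$, it is enough to show that every moment $m$ above all of $h_\alpha$ is $\geq$ some moment of $\vv_\alpha$. We use induction on the stage $\beta\geq\alpha$ at which $m$ is added. If $\beta=\alpha$, then $m$ lies in $\vv_\alpha$. If $\beta>\alpha$, the moments below $m$ from earlier stages form a chain that includes $h_\alpha$. This chain either has a last element or is an unmarked history of $T_{<\beta}$. Neither is true of $h_\alpha$. So the chain has a moment above all of $h_\alpha$, to which the induction hypothesis applies.

Take a moment $m$ of $h$ in $\vv_\alpha$. We have $h(m)\in B$, and the profiles of all directions at $m$ lie in one $\sim$-class, by (\ref{eq:choice}) for $C=\emptyset$. So the members of $\vv_\alpha(m)$ touch $B$. Consequently, for every $\alpha\in S$, the word $h_\alpha$ falls under case (ii) of lemma~\ref{lem:completion}, and not under case (i). As $h$ follows $\vv_\alpha$ below $m$, every profile in $B$ occurs in $h$ at a moment of $T_\alpha\setminus T_{<\alpha}$.

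Now take $\alpha_0<\alpha_1<\cdots$ in $S$, with supremum $\alpha\in S$. By the last observation, every profile in $B$ occurs cofinally in $h_\alpha$. So $h_\alpha$ falls under case (i), a contradiction.\qed
\end{proof}

\begin{theorem}[Strong Completeness of $\bl$]\label{thm:tree}
Let $\base$ be a base. A set of formulae, over the countable set $Var$, is $\bl$-consistent iff it is satisfiable in a BT+AC model.
\end{theorem}

\begin{proof}
Extend a consistent set to an MCS $\Gamma_0$ and construct $T^*$. By lemmas~\ref{lem:model} and~\ref{lem:marked}, $M^{T^*}$ is a BT+AC model. By lemma~\ref{lem:truth}, it satisfies $\Gamma_0$ at a moment of the history $T_0$. The converse is theorem~\ref{thm:sound}.\qed
\end{proof}

\begin{corollary}[Compactness]
For any $\Co$, a set of formulae over $Var$ is satisfiable in a BT+AC model iff each of its finite subsets is.
\end{corollary}

\begin{proof}
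Apply theorem~\ref{thm:tree} to the base of all atemporal formulae valid on choice frames.\qed
\end{proof}

\begin{corollary}[Finite Axiomatization]
Consider the language with $\Box$, all $[i]$, $\g$ and $\h$, or, for $n\geq2$, its extension with $[Ag]$. Relative to $\tstit$ frames, and also relative to BT+AC frames, it has a sound and strongly complete system with finitely many schemata, whose only rules are modus ponens and necessitation.
\end{corollary}

\begin{proof}
Apply theorems~\ref{thm:kripke} and~\ref{thm:tree} to the two finite bases of section~\ref{sec:logics}.\qed
\end{proof}

\section{Conclusion}

Completeness of an atemporal STIT logic transfers to strong completeness of its tense extension, at the cost of three interaction schemata on Kripke frames and four on BT+AC frames. Our proof for BT+AC frames uses the countability of the language in lemmas~\ref{lem:exit}--\ref{lem:marked}, and we leave open whether compactness holds for uncountably many variables. It also uses the freedom to choose the order types of histories, so it gives no result for trees whose histories have a prescribed order type.

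\end{document}
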